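# Multilayered Analog Perceptrons: On the Classification of Continuous Symmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uesaka (1971) characterized the symmetric functions of $n$ real variables that have order at most $m$, that is, are sums of functions of at most $m$ variables. For continuous functions, we extend his classification to networks of any depth whose units have order at most $m$ in the inputs. The hidden units must be continuous but need not be symmetric or smooth, and only approximation on compact sets is required.

Let $\psi$ be continuous, symmetric and of order at most $r$, where $1\le m<r\le n$, and let $N$ be the least number of hidden units it needs. We attach to $\psi$ an algebraic rank $\rho$ that vanishes exactly when Uesaka's identity holds. If $r=m+1$, then $N$ equals $\min\{n,\rho\}$ within a factor $4^{m+1}$. For every $r$ we have $N\le\min\{n,(r-m)\rho\}$, and either $N>n/(r^32^r)$ or $\rho$ is bounded by a polynomial in $N$ depending only on $r$. Consequently, when $\psi$ is extended canonically to more and more variables, the number of hidden units is zero, stays bounded, or grows linearly.

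## I. Introduction

Uesaka (1971) carried the notion of order of Minsky and Papert (1969) over to real inputs and outputs. His classification theorem states that a symmetric function $\psi$ of $n$ variables has order at most $m<n$ if and only if

$$\psi(X)=\sum_{k=0}^m(-1)^{m-k}\binom{n-1-k}{m-k}\sum_{|S|=k}\psi(X_S).\tag{1}$$

Here $X_S$ is obtained from $X$ by setting the variables outside $S$ to a constant, which we take to be $0$. This settles what one analog Perceptron can compute. His paper closes by pointing to multilayered Perceptrons, for which two questions arise:

(a) If (1) fails for a given $\psi$, how many hidden units of order $m$ are needed to compute $\psi$?

(b) Can this number be greatly reduced by depth, by units that ignore the symmetry, or by irregular continuous functions like those of Kolmogorov (1957)?

For a single Perceptron, the symmetry assumption can be removed by the anchored decomposition (see Kuo et al., 2010). On finite grids there is also a robust local test for the order (Amireddy, Srinivasan and Sudan, 2023). Networks with one hidden layer of symmetric units are known as Deep Sets when $m=1$ (Zaheer et al., 2017) and as $m$-ary Janossy pooling in general (Murphy et al., 2019). Wagstaff et al. (2022) proved that the hardest symmetric functions need exactly $n$ such units when $m=1$. For larger $m$, Syed, Nambiar and Siegel (2026) gave a lower bound that grows with $n$ but leaves a gap to the linear upper bound. These bounds concern the worst function. For an individual function, Abelson (1980) bounded the number of smooth messages between two processors from below by the rank of a matrix of mixed derivatives.

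We treat (a) and (b) function by function. Let $\psi$ be continuous, symmetric and of order at most $r$, with $1\le m<r\le n$. Let $N_m(\psi)$ be the least number of continuous hidden units with which $\psi$ can be approximated. We define a rank $\rho_m(\psi)\in\{0,1,\dots,\infty\}$ for which (1) reads $\rho_m(\psi)=0$. For $r=m+1$ we prove

$$4^{-r}\min\{n,\rho_m(\psi)\}\le N_m(\psi)\le\min\{n,\rho_m(\psi)\}.$$

For general $r$, the two quantities are polynomially related as long as $N_m(\psi)\le n/(r^32^r)$. In that range, $\psi$ is *exactly* a polynomial in polynomially many *symmetric* Perceptrons of order at most $m$. The case of no hidden units is Uesaka's theorem for continuous functions. The constants depend only on $r$, and the lower bounds are informative when $n$ is large compared with $2^r$. We know of no earlier classification of this kind.

Several ideas are borrowed. Making every unit constant on a box follows the cube arguments of multiparty communication complexity (Babai, Nisan and Szegedy, 1992; Håstad and Goldmann, 1991). Borsuk–Ulam arguments were applied to pooling by Wagstaff et al. and by Syed et al. The comparison of tensor ranks is due to Schmidt (1985) and to Cohen and Moshkovitz (2023).

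Section II defines the networks and the rank. Section III proves a rank theorem, which turns a small network into a short sum of products. Section IV derives the classification theorem and applies it to Perceptrons built from mult, max and min.

## II. Multilayered Analog Perceptron

Let $I$ be an interval containing $[0,1]$, for instance the real line. A pattern on a retina of $n$ cells is a point $X=(x_1,\dots,x_n)$ of $I^n$. Functions are real-valued unless otherwise stated, and $[n]=\{1,\dots,n\}$. A function is *symmetric* if it is invariant under all permutations of its variables. Its *order* $o(\psi)$ is the least $m$ for which it is a sum of functions of at most $m$ variables.

**DEFINITION 1.** Let $m\ge1$. A *network of order $m$ with $N$ hidden units* is a sequence of functions on $I^n$,

$$h_j(X)=F_j\big(X;h_1(X),\dots,h_{j-1}(X)\big),\qquad j=1,\dots,N+1,$$

such that $F_j(\,\cdot\,;c)$ has order at most $m$ for every $c\in\mathbb R^{j-1}$, and $h_1,\dots,h_N$ are continuous. Its output is $h_{N+1}$. We write $N_m(\psi)$ for the least $N$ such that, on every compact subset of $I^n$, $\psi$ is a uniform limit of such outputs.

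Any function of $N$ continuous Perceptrons of order at most $m$ is such an output. Taking $h_j=x_j$ gives $N_m(\psi)\le n$. Continuity is essential, since one discontinuous unit of order 1 can encode the whole pattern by interleaving digits.

**DEFINITION 2.** A *$k$-box* consists of disjoint sets of cells $B_1,\dots,B_k$, two settings $Y_i^+,Y_i^-\in I^{B_i}$ for each $i$, and one setting of the remaining cells. For $\sigma\in\{\pm1\}^k$, its vertex $X_\sigma$ has the setting $Y_i^{\sigma_i}$ on $B_i$. We put

$$\Delta\psi=\sum_\sigma\sigma_1\cdots\sigma_k\,\psi(X_\sigma),\qquad \nu_i=\sum_{j\in B_i}\big(\delta_{Y^+_{ij}}-\delta_{Y^-_{ij}}\big),\tag{2}$$

where $\delta_y$ is the unit mass at $y$.

For a function $f$ on $I^k$ and finitely supported signed measures $\nu_i$, we write $f(\nu_1,\dots,\nu_k)$ for the integral of $f$ against their product. For $A\subset[n]$, let

$$\psi_A(X)=\sum_{S\subset A}(-1)^{|A|-|S|}\psi(X_S).$$

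The first lemma is standard.

**LEMMA 1.** *If $o(\psi)<k$, then $\Delta\psi=0$ on every $k$-box. Moreover, the following are equivalent: $o(\psi)\le m$; $\psi_A=0$ whenever $|A|>m$; and, for $m\ge1$, $N_m(\psi)=0$.*

*Proof.* A function of fewer than $k$ variables ignores some $B_i$, so its terms in (2) cancel in pairs. Since $\psi_A(X)$ is the difference over an $|A|$-box, it vanishes for $|A|>o(\psi)$. The converse follows from Möbius inversion, $\psi=\sum_A\psi_A$. The conditions $\psi_A=0$ survive pointwise limits, which gives the last equivalence. Q.E.D.

Collecting terms in $\psi=\sum_{|A|\le m}\psi_A$ gives (1). We need another normal form, one that is compatible with products. For a function $\varphi$ on $I^k$, put

$$V_n\varphi(X)=\sum_{j_1,\dots,j_k\in[n]}\varphi(x_{j_1},\dots,x_{j_k}),$$

with repeated indices allowed. For $k=0$ this is the constant $\varphi$. The function $V_n\varphi$ is symmetric and has order at most $k$. If $\varphi$ is symmetric, then on every $k$-box

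$$\Delta V_n\varphi=k!\,\varphi(\nu_1,\dots,\nu_k),\tag{3}$$

because only the terms with one index in each $B_i$ survive.

**LEMMA 2.** *Let $\psi$ be symmetric on $I^n$, with $o(\psi)\le r\le n$. There are unique symmetric functions $\varphi_k$ on $I^k$, vanishing whenever an argument is $0$, such that*

$$\psi=\sum_{k=0}^rV_n\varphi_k.\tag{4}$$

*They are continuous if $\psi$ is.*

*Proof.* The case $r=0$ is clear. For $r\ge1$, apply (3) with $B_i=\{i\}$, $Y_i^+=x_i$, $Y_i^-=0$, and the other cells at $0$. It shows that (4) forces $\varphi_r=\psi_{[r]}/r!$. This function has the required properties. With this choice, $\psi'=\psi-V_n\varphi_r$ has order at most $r$ and satisfies $\psi'_{[r]}=0$. By symmetry and Lemma 1, $o(\psi')\le r-1$, and induction applies. Q.E.D.

We call the $\varphi_k$ the *kernels* of $\psi$. By uniqueness, they do not depend on $r$, and they vanish for $k>o(\psi)$. For $p\ge r$, the *canonical extension* of $\psi$ to $p$ cells is $\psi^{(p)}=\sum_kV_p\varphi_k$. It has the same kernels as $\psi$, and $\psi^{(p+1)}(X,0)=\psi^{(p)}(X)$.

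**DEFINITION 3.** Consider products $\prod_Bg_B(x_B)$, where $B$ runs through the blocks of a partition of $[k]$ and each $g_B$ is continuous. Such a product is an *$m$-product* if all blocks have at most $m$ elements. It is *split* if there are at least two blocks. For a continuous symmetric $\psi$, the *rank* is

$$\rho_m(\psi)=\sum_{k>m}\min\{s:\varphi_k\text{ is a sum of }s\ m\text{-products}\},$$

where the minimum of the empty set is $\infty$.

Thus $\rho_m(\psi)=0$ is equivalent to $o(\psi)\le m$, and hence to (1). The next lemma is the network version of Uesaka's collapsing theorem.

**LEMMA 3.** *Replacing each variable by a variable or a constant does not increase $N_m$. Also, $N_m(a\psi+b\chi)\le N_m(\psi)+N_m(\chi)$ for real $a,b$.*

*Proof.* Such a substitution preserves continuity, maps compact sets to compact sets, and does not raise the order of any $F_j(\,\cdot\,;c)$. For the second assertion, use the hidden units of both networks and take the linear combination of their output units. Q.E.D.

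## III. Rank Theorem

Let $k\ge2$, and let $T$ be a $k$-linear form on finite-dimensional complex spaces. Its *partition rank* $\mathrm{PR}(T)$ is the least number of terms in a representation of $T$ as a sum of products of two multilinear forms in complementary nonempty sets of arguments (Naslund, 2020). Its *geometric rank* $\mathrm{GR}(T)$ is the codimension of the variety

$$\{(u_1,\dots,u_{k-1}):T(u_1,\dots,u_{k-1},\cdot\,)=0\}\tag{5}$$

(Kopparty, Moshkovitz and Zuiddam, 2023). A function $f$ on $I^k$ and a finite set $A\subset I$ define the form $f(\nu_1,\dots,\nu_k)$ on measures supported in $A$. We call it the tensor of $f$ on $A$.

Let $G=\{g\in\{\pm1\}^k:g_1\cdots g_k=1\}$. For $D\ge0$, let $\Omega$ be the join of $D+1$ copies of the finite set $G$. It is a pure $D$-dimensional simplicial complex on which $G$ acts freely. We use two known results.

**(A)** $\mathrm{GR}(T)\le\mathrm{PR}(T)\le(2^{k-1}-1)\,\mathrm{GR}(T)$, and each set $\{T:\mathrm{GR}(T)\le s\}$ is closed. The second inequality is Corollary 3 of Cohen and Moshkovitz (2023). For the rest, see Kopparty et al. (2023).

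**(B)** If $W$ is a $D$-dimensional real representation of $G$ with no nonzero fixed vector, then every continuous equivariant map $\Omega\to W$ has a zero. This is the Borsuk–Ulam theorem for elementary abelian groups, due to Özaydin and to Volovikov (1996); see Sarkaria (2000).

In the next two lemmas, $f$ is continuous on $I^k$ and vanishes whenever an argument is $0$, and $J\subset I$ is a compact interval containing $0$. Consider measures $\nu_1(e),\dots,\nu_k(e)$, each a finite sum of point masses in $J$ whose weights and positions are continuous in $e\in\Omega$. We call this family *admissible* if

$$\nu_i(ge)=g_i\nu_i(e),\qquad f(\nu_1(e),\dots,\nu_k(e))>0\qquad(g\in G,\ e\in\Omega).\tag{6}$$

**LEMMA 4.** *If the tensor $T$ of $f$ on a finite set $A\subset J$ has $\mathrm{GR}(T)>D$, then an admissible family exists.*

*Proof.* The real points of (5) form a real algebraic set of codimension at least $D+1$. This set is a finite union of submanifolds of at least that codimension. By general position, its complement $U$ is nonempty, and every map of a sphere of dimension less than $D$ into $U$ extends over the ball.

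The group $G$ acts on $U$ by $u_i\mapsto g_iu_i$. Since its action on $\Omega$ is free, we can construct an equivariant map $(u_1,\dots,u_{k-1}):\Omega\to U$ by extending over one orbit of simplices at a time.

Let $u_k(e)\in\mathbb R^A$ be the coefficient vector of the linear form $T(u_1(e),\dots,u_{k-1}(e),\cdot\,)$. Then

$$u_k(ge)=g_1\cdots g_{k-1}u_k(e)=g_ku_k(e),\qquad T(u_1(e),\dots,u_k(e))=|u_k(e)|^2>0.$$

Take $\nu_i(e)=\sum_{a\in A}u_{ia}(e)\delta_a$. Q.E.D.

These measures have real weights and may have a very large number of atoms, so they need not come from a box on the given retina. The next lemma realizes an admissible family with only $D+1$ cells per block, whatever the size of $A$ and however irregular $f$ may be.

**LEMMA 5.** *If an admissible family exists, then there are continuous maps $Y_i^\pm:\Omega\to J^{D+1}$, $i\in[k]$, such that*

$$Y_i^{\tau}(ge)=Y_i^{g_i\tau}(e)\qquad(\tau=\pm1),\tag{7}$$

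*and the measures formed from them by (2) are admissible.*

*Proof.* We replace $\nu_1,\dots,\nu_k$ one after another, keeping the family admissible. At step $i$, put

$$f_e(x)=f(\nu_1(e),\dots,\nu_{i-1}(e),\delta_x,\nu_{i+1}(e),\dots,\nu_k(e)),\qquad x\in J.$$

This is jointly continuous in $e$ and $x$, and $f_{ge}=g_if_e$. We have $f_e(0)=0$ and $\int f_e\,d\nu_i(e)>0$, so $f_e$ is not constant. By compactness there is $\eta>0$ such that $\max f_e-\min f_e\ge\eta$ for all $e$.

Subdivide $\Omega$ barycentrically, at least once, until

$$\sup_J|f_e-f_{e'}|\le\frac{\eta}{4(D+1)}\tag{8}$$

whenever $e,e'$ lie in one simplex. Color each vertex by the dimension of the simplex of which it is the barycenter in the last subdivision. The coloring is $G$-invariant, and every $D$-simplex has one vertex of each color $0,\dots,D$.

Choose one vertex $v$ from each orbit. Let $f_v$ attain its maximum at $a$ and its minimum at $b$. Define a path $\gamma_v=(\gamma_v^+,\gamma_v^-):[0,1]\to J^2$ as follows. It starts at $(0,0)$ and follows the diagonal to $(b,b)$. Its first coordinate then moves from $b$ to $a$. It stays at $(a,b)$ for all $\lambda\ge1/(D+1)$.

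Let $\gamma_{gv}$ be $\gamma_v$ if $g_i=1$, and $\gamma_v$ with its coordinates exchanged if $g_i=-1$. Then every vertex $v$ satisfies

$$f_v(\gamma_v^+(\lambda))-f_v(\gamma_v^-(\lambda))\ge\begin{cases}0&\text{for all }\lambda,\\ \eta&\text{for }\lambda\ge1/(D+1).\end{cases}\tag{9}$$

Write $e=\sum_{j=0}^D\lambda_jv_j$ in a $D$-simplex, with $v_j$ of color $j$, and set

$$\big(Y^+_{ij}(e),Y^-_{ij}(e)\big)=\gamma_{v_j}(\lambda_j).$$

All paths start at $(0,0)$, so these definitions agree on common faces. The resulting maps are continuous and satisfy (7). Some $\lambda_j$ is at least $1/(D+1)$. Hence (8) and (9) give

$$\sum_{j=0}^D\big[f_e(Y^+_{ij}(e))-f_e(Y^-_{ij}(e))\big]\ge\eta-\frac\eta2>0.$$

This is the inequality in (6) for the new $\nu_i$. Q.E.D.

We also need to pass from decompositions on finite sets to one decomposition with continuous factors. The independence of monomials in the following proof is an elementary relative of the polynomiality theorem of Erman, Sam and Snowden (2019).

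**LEMMA 6.** *Let $f$ be continuous on $I^k$. If its tensor on every finite set has partition rank at most $s$, then $f$ is a sum of at most $2s$ split products.*

*Proof.* On each finite grid $A^k$ we have a representation

$$f(x)=\sum_{j=1}^sa_j(x_{S_j})\,b_j(x_{[k]-S_j}),\qquad\emptyset\ne S_j\ne[k],\tag{10}$$

with complex factors. There are finitely many choices of $(S_1,\dots,S_s)$, and finitely many grids lie in a common grid. So one choice works for all grids.

Regard all values of all $a_j,b_j$ as indeterminates. Every finite subsystem of (10) has a complex solution, so the equations generate a proper ideal. Passing to the quotient by a maximal ideal containing it, we obtain (10) on all of $I^k$, with factors taking values in a field $K\supset\mathbb C$.

For nonempty $B\subset[k]$, define three vector spaces over $K$:

- $\mathcal F_B$ consists of all maps $I^B\to K$.
- $\mathcal D_B$ is spanned by the products of two $K$-valued maps in complementary nonempty subsets of the variables in $B$.
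- $\mathcal C_B$ is spanned by the real continuous functions.

Choose a set $P_B$ of real continuous functions that gives a basis of $(\mathcal C_B+\mathcal D_B)/\mathcal D_B$. Extend it by a set $Q_B$ to a basis of $\mathcal F_B/\mathcal D_B$. A *monomial* on $S$ is a formal product with one factor from $P_B\cup Q_B$ for each block $B$ of a partition of $S$. By induction on $|S|$, the monomials span $\mathcal F_S$.

*The monomials are linearly independent.* Suppose there is a nontrivial relation on $S$. Take a factor $q$ occurring in it whose block $B$ is as large as possible, and fix the variables outside $B$. Every monomial not having $B$ as a block becomes an element of $\mathcal D_B$. Reduction modulo $\mathcal D_B$ shows that the cofactor of $q$ vanishes at every setting of the fixed variables. But this cofactor is a nontrivial combination of monomials on $S-B$, or a nonzero scalar if $B=S$. This is impossible by induction.

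*No factor from any $Q_B$ occurs in the expansion of $f$.* Otherwise, take such a factor $q\in Q_B$ with $B$ as large as possible, and again fix the variables outside $B$. Then $f$ becomes an element of $\mathcal C_B$. So does every monomial with a block $B'$ strictly containing $B$, since its factor on $B'$ belongs to $P_{B'}$. A monomial with no block containing $B$ becomes an element of $\mathcal D_B$. Reduction modulo $\mathcal C_B+\mathcal D_B$ shows that the cofactor of $q$ vanishes identically, contrary to independence.

Now expand each $a_j$ and $b_j$, and delete all monomials having a factor from some $Q_B$. By the two preceding paragraphs, (10) remains true. Its factors are now $K$-linear combinations of finitely many real continuous functions. In the finitely many coefficients of these combinations, (10) is a system of real polynomial equations solvable in $K$. By the Nullstellensatz it is solvable in $\mathbb C$. Taking real parts gives at most $2s$ split products. Q.E.D.

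**THEOREM 1 (rank theorem).** *Let $k>m\ge1$. Let $f$ be continuous on $I^k$ and vanish whenever an argument is $0$. Let $\chi$ be a function on $I^p$ such that $\Delta\chi=f(\nu_1,\dots,\nu_k)$ on every $k$-box. Suppose that*

$$N_m(\chi)\le N,\qquad D=(2^k-2)N,\qquad p\ge k(D+1).$$

*Then $f$ is a sum of at most $(2^k-2)^2N$ split products.*

*Proof.* By (A) and Lemma 6, it suffices to show that the tensor of $f$ on every finite set has geometric rank at most $D$. Suppose this fails on a set $A$, and choose a compact interval $J\subset I$ containing $A$ and $0$.

Place the maps $Y_i^\pm$ given by Lemmas 4 and 5 on $k$ disjoint sets of $D+1$ cells, and set the other cells to $0$. We obtain boxes with vertices $X_\sigma(e)\in J^p$, continuous in $e$, such that $X_\sigma(ge)=X_{g\sigma}(e)$. By compactness there is $\theta>0$ such that $\Delta\chi\ge\theta$ on all of them.

Choose a network with $N$ hidden units whose error on $J^p$ is less than $2^{-k}\theta$, and put $H=(h_1,\dots,h_N)$. The map

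$$e\longmapsto\big(H(X_\sigma(e))\big)_{\sigma\in\{\pm1\}^k}\in(\mathbb R^N)^{2^k}$$

is continuous, and it is equivariant when $G$ acts by translating the index $\sigma$. The fixed vectors are those that are constant on each of the two cosets of $G$. Their orthogonal complement has dimension $(2^k-2)N=D$. Project onto this complement and apply (B). We obtain a box on which $H$ takes one value at all vertices with $\sigma_1\cdots\sigma_k=1$, and one value at all the other vertices.

We claim that these two values coincide. Suppose that $(h_1,\dots,h_{j-1})$ equals a constant $c$ on all vertices of the box. There $h_j$ agrees with $F_j(\,\cdot\,;c)$, which has order less than $k$. Hence $\Delta h_j=0$ by Lemma 1. For $j\le N$, $\Delta h_j$ is $2^{k-1}$ times the difference of the two values of $h_j$, so $h_j$ is constant too. The claim follows by induction.

The same reasoning for $j=N+1$ gives $\Delta h_{N+1}=0$. Therefore $|\Delta\chi|<\theta$ on this box, a contradiction. Q.E.D.

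## IV. Classification Theorem

The rank theorem splits a kernel once. When $r>m+1$, the resulting factors may still have more than $m$ variables, and there are several kernels to treat. Two lemmas deal with this. A *$k$-variable slice* of a function is obtained by fixing all but $k$ of its variables.

**LEMMA 7.** *Let $\psi$ be continuous and symmetric on $I^n$, with $o(\psi)\le r$. Suppose that $N=N_m(\psi)\ge1$ and $n\ge r^32^rN$. For $m<k\le l\le r$, every $k$-variable slice of the kernel $\varphi_l$ is a sum of at most $r4^rN$ split products.*

*Proof.* Let $p=r^22^rN$, so that $rp\le n$. For $X\in I^p$ and $t=0,\dots,r$, formula (4) gives

$$\psi(\underbrace{X,\dots,X}_{t},0,\dots,0)=\sum_{j=0}^rt^j\,V_p\varphi_j(X).$$

By Vandermonde inversion, $V_p\varphi_l$ is a linear combination of these $r+1$ functions, one of which is constant. Lemma 3 gives $N_m(V_p\varphi_l)\le rN$.

By symmetry, we may take the slice to be $f=\varphi_l(\,\cdot\,,y)$ with $y\in I^{l-k}$. For $Z\in I^{p-l+k}$, put

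$$\chi(Z)=\frac1{l!}\sum_{S\subset[l-k]}(-1)^{l-k-|S|}\,V_p\varphi_l(Z,y_S),$$

where $y_S$ is $y$ with its entries outside $S$ replaced by $0$. The difference of $\chi$ over a $k$-box is $1/l!$ times a difference of $V_p\varphi_l$ over an $l$-box. By (3),

$$\Delta\chi=\varphi_l(\nu_1,\dots,\nu_k,\delta_{y_1}-\delta_0,\dots,\delta_{y_{l-k}}-\delta_0)=f(\nu_1,\dots,\nu_k).$$

By Lemma 3, $N_m(\chi)\le N'$, where $N'=r2^{l-k}N$. With $D=(2^k-2)N'$ we have $D+1\le r2^rN$, and hence

$$k(D+1)+(l-k)\le r(D+1)\le p.$$

Thus Theorem 1 applies to $\chi$. It gives at most $4^kN'\le r4^rN$ split products. Q.E.D.

**LEMMA 8.** *Let $\varphi$ be continuous on $I^l$, and let $s\ge2$. Suppose that for $m<k\le l$ every $k$-variable slice of $\varphi$ is a sum of at most $s$ split products. Then $\varphi$ is a sum of at most $s^{c}$ $m$-products, where $c=5^{2^l}$.*

*Proof.* We maintain a representation of $\varphi$ as a sum of at most $M$ products of the kind in Definition 3. At first the only term is $\varphi$ itself, and we take $M=s$. We eliminate the sets $B\subset[l]$ with $|B|>m$ as blocks, one at a time, larger sets first.

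When $B$ is reached, write

$$\varphi=\sum_{j=1}^{t}a_j(x_B)\,b_j(x_{[l]-B})+R,\qquad t\le M.$$

Here the $b_j$ are products, and $R$ collects the terms not having $B$ as a block. No block of a term of $R$ contains $B$, since all larger sets have been eliminated. After discarding some $b_j$ and taking linear combinations of the $a_j$, we may assume that the $b_j$ are linearly independent.

Choose points $z_1,\dots,z_t$ for which the matrix $(b_j(z_i))$ is invertible. Each $a_j$ is then a linear combination of the $t$ functions $\varphi(\,\cdot\,,z_i)-R(\,\cdot\,,z_i)$. Each of these is a sum of at most $s+M$ split products in the variables of $B$. Substitution eliminates $B$, and every new block is a proper subset of $B$. The number of terms becomes at most

$$M+M^2(s+M)\le M^5.$$

There are at most $2^l$ steps. Q.E.D.

**THEOREM 2 (classification theorem).** *Let $1\le m<r\le n$. Let $\psi$ be continuous and symmetric on $I^n$, with $o(\psi)\le r$. Put $N=N_m(\psi)$ and $\rho=\rho_m(\psi)$. Then:*

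(i) $N\le\min\{n,(r-m)\rho\}$.

(ii) *If $N\le n/(r^32^r)$, then $\rho\le CN^C$, where $C\ge1$ depends only on $r$.*

(iii) *If $r=m+1$, then*

$$4^{-r}\min\{n,\rho\}\le N\le\min\{n,\rho\}.$$

*Proof.* (i) We know that $N\le n$, so let $\rho<\infty$. The operator $V_n$ takes a product over disjoint blocks to the product of the images of its factors. Hence (4) becomes

$$\psi=\sum_{k\le m}V_n\varphi_k+\sum_{j=1}^{\rho}\prod_BV_ng_{j,B},\tag{11}$$

where each $V_ng_{j,B}$ is continuous, symmetric and of order at most $m$.

In each $m$-product, merge blocks until any two have total size greater than $m$. At least two blocks remain. If there are $b$ of them, then $(m+1)+(b-2)\le r$, so $b-1\le r-m$. Use all but one factor of each product in (11) as hidden units. When their values are treated as constants, the right side of (11) has order at most $m$. It can therefore serve as the output unit.

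If $N=0$, then $\rho=0$ by Lemmas 1 and 2, and (ii) and (iii) hold. Assume from now on that $N\ge1$.

(ii) By Lemma 7, we may apply Lemma 8 with $s=r4^rN$ to every $\varphi_l$ with $l>m$. Thus $\rho\le r(r4^rN)^{c}$ with $c=5^{2^r}$.

(iii) The upper bound is (i). If $n<r2^rN$, then $N>4^{-r}n$. Otherwise $n\ge r\big((2^r-2)N+1\big)$. By (3), (4) and Lemma 1, Theorem 1 then applies with $k=r$, $\chi=\psi/r!$ and $f=\varphi_r$. A split product in $m+1$ variables is an $m$-product, so $\rho\le4^rN$. Q.E.D.

All canonical extensions of $\psi$ have the same rank. The theorem therefore leaves exactly three kinds of behavior on growing retinas.

**COROLLARY 1.** *Let $\psi$, $m$ and $r$ be as in Theorem 2. For every $p\ge r$:*

(i) *if $\rho_m(\psi)=0$, that is, if (1) holds, then $N_m(\psi^{(p)})=0$;*

(ii) *if $0<\rho_m(\psi)<\infty$, then $1\le N_m(\psi^{(p)})\le(r-m)\rho_m(\psi)$;*

(iii) *if $\rho_m(\psi)=\infty$, then $p/(r^32^r)<N_m(\psi^{(p)})\le p$.*

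In particular, growth like $\log p$ or $\sqrt p$ never occurs.

Uesaka's group-invariance theorem makes an additive representation symmetric by averaging over permutations. Averaging a network would multiply its hidden units by $n!$. Theorem 2(ii) and formula (11) give a bound independent of $n$, and they also remove the depth and the approximation.

**COROLLARY 2.** *Let $\psi$ be as in Theorem 2, with $N=N_m(\psi)\le n/(r^32^r)$. Then $\psi$ is exactly a polynomial, of degree at most $r$, in at most $rCN^C+1$ continuous symmetric functions of order at most $m$.*

We turn to examples. Uesaka showed that $\mathrm{mult}=x_1\cdots x_r$, max and min all have order $r$ on $r$ cells. Hidden units separate mult from the other two. For a symmetric $g$ on $I^r$, put

$$U_ng(X)=\sum_{j_1<\dots<j_r}g(x_{j_1},\dots,x_{j_r}).$$

**PROPOSITION 1.** *Let $1\le m<r\le n$. Then $N_m(U_n\mathrm{mult})\le r$. If $g$ is $\max$, $\min$ or $\exp(\mathrm{mult})$, then*

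$$4^{-r}n\le N_m(U_ng)\le n.$$

*Proof.* By Newton's identities, $U_n\mathrm{mult}$ is a polynomial in the first $r$ power sums. For the other functions, $N_m\ge N_{r-1}$, and the top kernel of $U_ng$ is $g_{[r]}/r!$. By Theorem 2(iii), it suffices to show that $g_{[r]}$ is not a finite sum of split products.

Suppose it is a sum of $s$ of them. Evaluating it on any finite lists of finitely supported measures gives a tensor of geometric rank at most $s$, by (A). On the other hand, (5) shows that a diagonal tensor with $q$ nonzero entries has geometric rank $q$. Take $q=s+1$.

For $g=\min$ or $g=\max$, inclusion–exclusion gives, on $[0,1]^r$,

$$g_{[r]}(x)=\pm\min_ix_i=\pm\int_0^1\prod_i\mathbf 1[t<x_i]\,dt.$$

The measures $\delta_{j/q}-\delta_{(j-1)/q}$, $j\in[q]$, produce a diagonal tensor with $q$ nonzero entries. This is a contradiction.

For $g=\exp(\mathrm{mult})$, we have $g_{[r]}=g-1$. In each variable, take the difference quotients at $0$ of orders $d=1,\dots,q$. As the step tends to zero, the tensors converge to the diagonal tensor with entries $(d!)^{r-1}$. This contradicts the closedness in (A). Q.E.D.

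The last example shows that the exponent in Theorem 2(ii) cannot in general be $1$.

**PROPOSITION 2.** *For $s\ge1$ and $n\ge3$, there is a symmetric polynomial $\psi$ on $I^n$ of order $3$ with $N_1(\psi)\le s$ and $\rho_1(\psi)\ge s(s+1)/2$.*

*Proof.* Let $g_i$ and $g_{ij}$, $1\le i\le j\le s$, be distinct positive powers of one variable, and put

$$\psi=\sum_{i\le j}V_ng_i\cdot V_ng_j\cdot V_ng_{ij}.$$

The $s$ hidden units $V_ng_i$ suffice. The kernel $\varphi_3$ is the symmetrization of $\sum_{i\le j} g_i(x)g_j(y)g_{ij}(z)$. Choose finitely supported measures dual to the chosen powers. Integrating in $x$ and $y$ against the measures dual to $g_i$ and $g_j$ gives a nonzero multiple of $g_{ij}(z)$. Hence the slices in $z$ span a space of dimension at least $s(s+1)/2$. For a sum of $\rho$ 1-products, this dimension is at most $\rho$. Q.E.D.

## V. Concluding Remarks

Identity (1) says that the kernels of a symmetric function vanish above level $m$. For continuous functions, we have shown that the canonical extensions can be approximated with a sublinear number of hidden units exactly when those kernels are finite sums of $m$-products. In that case, a bounded number of symmetric units computes them without error.

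Three matters are not settled here. The constants in the lower bounds are exponential in $r$, and we have not determined their true size. For $r>m+1$, the rank determines the number of hidden units only up to a polynomial; by Proposition 2, an estimate within a constant factor would need a different invariant. Finally, we have treated only the full permutation group. Groups of translations, which are the natural ones for two-dimensional figures, are not covered.
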